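# Re-Decoding the Expert: A Short Proof of the TRAIL Imitation Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent action spaces allow an imitation learner to benefit from data that no expert produced. The main theorem of Yang, Levine and Nachum (2022) justifies this by bounding the imitation error with a transition error, a decoding error, and a latent cloning error. Its proof uses seven lemmas. Can the three errors be read off directly? We show that they are the three terms of one identity, obtained by comparing the expert with its own encoded and decoded copy. The proof needs one short lemma and only the triangle, Cauchy–Schwarz and Pinsker inequalities. It gives the full theorem and lowers the factor $|A|$ in the transition term to $\sqrt{|A|}$, which is the optimal order.

## 1 Introduction

Expert demonstrations are usually scarce, while transitions collected by poor policies are plentiful. Such transitions still reveal which actions have the same effect. TRAIL (Yang et al., 2022) uses them to learn an action encoder, a transition model over the encoded actions, and a decoder. It then clones the expert in the latent space. Its main guarantee, Theorem 1 of that paper, says that the learner visits nearly the same states as the expert when the model, the decoder and the latent policy are all accurate.

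The original proof compares learner and expert in the latent space. The learner, however, acts through an imperfect decoder, so its action need not encode back to the latent action it chose. The proof must therefore re-encode the learner, show that an ideal decoder would survive this round trip, and control the round trip of the actual decoder.

We make the comparison in the original action space. Encoding the expert's action and decoding it ideally just averages the expert's probabilities over actions with the same code. A model that sees only the code cannot detect this averaging, so its cost is controlled by the transition error. The averaged expert is itself a latent policy followed by a decoder, and two substitutions turn it into the learner. The learner is never re-encoded and never run in the learned model.

Our contributions are (i) a self-contained proof of the TRAIL bound from this observation and (ii) sharper constants that come out of the same argument.

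## 2 Related Work

The closest work is Yang et al. (2022), which contains the theorem and the only earlier proof of it that we know. Nachum and Yang (2021) prove an analogous bound for *state* representations, and Ren et al. (2023) use the same training stages with spectral features. We keep the setting and objectives of TRAIL and change the argument.

Spreading the probability of an abstract action uniformly over the actions it represents is the *policy lifting* of Ravindran and Barto (2001). Our intermediate policy is this lift of the latent expert. More recently, Cao and Xie (2026) analyze quantized behavioral cloning with a decoder given by the expert's own conditional law, which reproduces the expert exactly. Here the ideal decoder comes from the offline data, so it leaves a residual, which we charge to the transition model.

The two outer steps of our proof are standard. Passing from one-step errors to visitation errors is the perturbation argument familiar from Kakade and Langford (2002) and Achiam et al. (2017). Passing from expert states to offline states is the usual Cauchy–Schwarz bound for importance weights. Versions of both appear in Yang et al. (2022), and we include their proofs. Our simplification concerns the part between them.

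## 3 Preliminaries

This section fixes the setting, which is that of Yang et al. (2022).

**Markov decision process.** The state space $S$ is finite or countable and the action space $A$ is finite. Transitions are given by $\mathcal T:S\times A\to\Delta(S)$, the initial distribution is $\mu$, and the discount is $\gamma\in[0,1)$. Distributions are row vectors. A policy $\pi:S\to\Delta(A)$ has transition matrix and visitation distribution

$$
P_\pi(s)=\sum_a\pi(a|s)\,\mathcal T(s,a),\qquad d^\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\mu P_\pi^t .
$$

**Learning goal.** Write $\|\cdot\|$ for the $\ell_1$ norm. The imitation error relative to an arbitrary expert policy $\pi_*$ is the total variation distance

$$
\mathrm{Diff}(\pi,\pi_*)=\tfrac12\|d^\pi-d^{\pi_*}\|.
$$

**Suboptimal offline data.** The notation $(s,a)\sim d^{\rm off}$ means that $s$ is drawn from a distribution $d^{\rm off}$ and $a$ is uniform on $A$. The support of $d^{\rm off}$ contains that of $d^{\pi_*}$. Their mismatch is measured by

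$$
\kappa=\sum_{s:\,d^{\rm off}(s)>0}\frac{d^{\pi_*}(s)^2}{d^{\rm off}(s)}=1+D_{\chi^2}(d^{\pi_*}\|d^{\rm off}).
$$

We take $\kappa<\infty$, as otherwise the constants in the theorem are infinite.

**Elementary inequalities.** For a vector $x$ and a matrix $K$ with rows $K_i$, the triangle inequality gives

$$
\|xK\|\le\sum_i|x_i|\,\|K_i\|,\qquad\text{hence }\|xK\|\le\|x\|\text{ if $K$ is stochastic.}\tag{1}
$$

Pinsker's inequality states that $\frac12\|x-y\|\le\sqrt{\frac12D_{\rm KL}(x\|y)}$ for distributions $x,y$, with natural logarithms (Tsybakov, 2009, Lemma 2.5). In weighted sums, terms of weight zero are omitted.

## 4 Imitation Bounds with a Re-Decoded Expert

We first state the TRAIL bound (Theorem 1) and the sharper form that our argument yields (Theorem 2). We then compare the argument with the original one. Appendices A and B contain the complete proof.

### 4.1 Performance Bound

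Let $Z$ be a finite or countable latent space. The following four objects are arbitrary:

- an encoder $\phi:S\times A\to Z$;
- a latent transition model $\mathcal T_Z:S\times Z\to\Delta(S)$;
- a decoder $\pi_\alpha:S\times Z\to\Delta(A)$;
- a latent policy $\pi_Z:S\to\Delta(Z)$.

The learner $\pi_\alpha\circ\pi_Z$ draws $z\sim\pi_Z(s)$ and then $a\sim\pi_\alpha(s,z)$.

Call $A_{s,z}=\{a:\phi(s,a)=z\}$ a *fiber*, and let $Z_s$ be the set of $z$ whose fiber is nonempty. The latent expert is $\pi_{*,Z}(z|s)=\sum_{a\in A_{s,z}}\pi_*(a|s)$. For $z\in Z_s$, the optimal decoder $\pi_{\alpha^*}(s,z)$ is the offline action distribution conditioned on $A_{s,z}$, that is, the uniform distribution on this fiber. Define the pointwise errors

$$
\begin{aligned}
e_{\rm T}(s,a)&=D_{\rm KL}\big(\mathcal T(s,a)\,\|\,\mathcal T_Z(s,\phi(s,a))\big),\\
e_{\rm DE}(s,z)&=D_{\rm KL}\big(\pi_{\alpha^*}(s,z)\,\|\,\pi_\alpha(s,z)\big),\\
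e_{\rm BC}(s)&=D_{\rm KL}\big(\pi_{*,Z}(s)\,\|\,\pi_Z(s)\big),
\end{aligned}
$$

and let $J_{\rm T}=\mathbb E_{(s,a)\sim d^{\rm off}}[e_{\rm T}(s,a)]$.

**Theorem 1** (Yang, Levine and Nachum). *Let $C_3=\gamma/(1-\gamma)$, $C_2=C_3\big(1+D_{\chi^2}(d^{\pi_*}\|d^{\rm off})^{1/2}\big)$ and $C_1=|A|\,C_2$. Then*

$$
\mathrm{Diff}(\pi_\alpha\circ\pi_Z,\pi_*)\le
\underbrace{C_1\sqrt{\tfrac12J_{\rm T}}+C_2\sqrt{\tfrac12\mathbb E_{s\sim d^{\rm off}}\Big[\max_{z\in Z_s}e_{\rm DE}(s,z)\Big]}}_{\text{pretraining}}
+\underbrace{C_3\sqrt{\tfrac12\mathbb E_{s\sim d^{\pi_*}}[e_{\rm BC}(s)]}}_{\text{downstream imitation}} .
$$

The original statement maximizes over all of $Z$, although its formula for $\pi_{\alpha^*}$ reads $0/0$ outside $Z_s$. Our statement implies it however those values are filled in. In fact, we prove the following.

**Theorem 2.** *In the same setting,*

$$
\mathrm{Diff}(\pi_\alpha\circ\pi_Z,\pi_*)\le\frac{\gamma}{1-\gamma}\left(
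\sqrt{\tfrac{\kappa|A|}2J_{\rm T}}
+\sqrt{\tfrac\kappa2\,\mathbb E_{s\sim d^{\rm off},\,z\sim\pi_{*,Z}(s)}[e_{\rm DE}(s,z)]}
+\sqrt{\tfrac12\mathbb E_{s\sim d^{\pi_*}}[e_{\rm BC}(s)]}\right).
$$

Thus the transition term grows only as $\sqrt{|A|}$, and the decoder needs to be accurate only on the latent actions that the expert uses.

**Training objectives.** TRAIL trains the latent policy and the decoder with the losses

$$
\begin{aligned}
J_{{\rm BC},\phi}(\pi_Z)&=\mathbb E_{s\sim d^{\pi_*},\,a\sim\pi_*(s)}[-\log\pi_Z(\phi(s,a)|s)],\\
J_{\rm DE}(\pi_\alpha,\phi)&=\mathbb E_{(s,a)\sim d^{\rm off}}[-\log\pi_\alpha(a|s,\phi(s,a))].
\end{aligned}
$$

Grouping actions by fiber gives

$$
\begin{aligned}
J_{{\rm BC},\phi}(\pi_Z)-J_{{\rm BC},\phi}(\pi_{*,Z})&=\mathbb E_{s\sim d^{\pi_*}}[e_{\rm BC}(s)],\\
\delta:=J_{\rm DE}(\pi_\alpha,\phi)-J_{\rm DE}(\pi_{\alpha^*},\phi)&=\mathbb E_{s\sim d^{\rm off}}\sum_{z\in Z_s}\frac{|A_{s,z}|}{|A|}\,e_{\rm DE}(s,z).
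\end{aligned}
$$

So the cloning error is $J_{{\rm BC},\phi}$ plus a constant, as in the original statement. That statement identifies the decoding error with $J_{\rm DE}$ plus a constant only approximately. The weights above sum to one and are at least $1/|A|$, so the precise relation is $\delta\le\mathbb E_{s\sim d^{\rm off}}[\max_{z\in Z_s}e_{\rm DE}(s,z)]\le|A|\,\delta$.

### 4.2 Comparison with the Original Argument

Our proof moves from the expert to the learner in three steps, each paid for by one error:

$$
\pi_*\ \xrightarrow{\ e_{\rm T}\ }\ \pi_{\alpha^*}\circ\pi_{*,Z}\ \xrightarrow{\ e_{\rm DE}\ }\ \pi_\alpha\circ\pi_{*,Z}\ \xrightarrow{\ e_{\rm BC}\ }\ \pi_\alpha\circ\pi_Z .
$$

Identity (2) in Appendix A is this path written as a telescoping sum. It replaces Lemmas 5–9 of Yang et al. (2022), in the numbering of the arXiv version.

| Step of the original proof | In this proof |
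|---|---|
| Reduce to one step by operator inverses (Lemma 4) | Subtract two flow equations |
| Move both policies into the learned model, then onto $Z$ (Lemmas 5, 6) | One cancellation on each fiber, involving only the expert |
| Re-encode the learner under the ideal and the learned decoder (Lemmas 7–9) | Not needed |
| Change the state distribution (Lemma 10) | One use of Cauchy–Schwarz |

The original Lemma 7 asserts that decoding $\pi_Z$ ideally and encoding again returns $\pi_Z$. This requires $\pi_Z(s)$ to be supported on $Z_s$. We apply the ideal decoder only to $\pi_{*,Z}(s)$, which is supported there by definition, so we need no such condition.

## 5 Evaluation on a Two-State Example

We check that $\sqrt{|A|}$ is the correct order. Take $S=\{0,1\}$, $A=\{1,\dots,k\}$, a single latent action, and uniform $\mu$. From either state, action $1$ leads to state $1$, and every other action leads to a uniformly random state. The expert always plays action $1$. Let $\mathcal T_Z$ be uniform on $S$, let $\pi_\alpha=\pi_{\alpha^*}$, and let $d^{\rm off}=d^{\pi_*}$.

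Then $\kappa=1$, the decoding and cloning errors vanish, and $J_{\rm T}=(\log2)/k$. The learner plays uniformly. At each time $t\ge1$ it is in state $0$ with probability $\frac12(1-1/k)$, while the expert never is. Hence

$$
\mathrm{Diff}(\pi_\alpha\circ\pi_Z,\pi_*)=\frac\gamma2\Big(1-\frac1k\Big)=\frac{\gamma(1-1/k)}{2\sqrt{\log2}}\,\sqrt{|A|\,J_{\rm T}} .
$$

For fixed $\gamma\in(0,1)$, the coefficient of $\sqrt{J_{\rm T}}$ must therefore grow at least as fast as $\sqrt{|A|}$.

## 6 Conclusion

The TRAIL bound rests on one fact: a model that depends only on the latent action cannot distinguish a policy from its average over fibers. Applying this fact to the expert gives the three error terms in a single identity, with the optimal dependence on $|A|$ in the transition term. We have not revisited the separate sample-complexity and linear-model theorems of Yang et al. (2022). A similarly short treatment of the linear case would be of interest.

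# Appendix

## A Proof for the One-Step Lemma

**Lemma 3.** *Let $\pi=\pi_\alpha\circ\pi_Z$. At every state $s$,*

$$
\tfrac12\|P_{\pi_*}(s)-P_\pi(s)\|\le\sqrt{\tfrac12\textstyle\sum_ae_{\rm T}(s,a)}+\sqrt{\tfrac12\mathbb E_{z\sim\pi_{*,Z}(s)}[e_{\rm DE}(s,z)]}+\sqrt{\tfrac12e_{\rm BC}(s)} .
$$

*Proof.* Put $u=\pi_*(s)$, $p=\pi_{*,Z}(s)$ and $q=\pi_Z(s)$. Let $T,M,D,D^*$ be the stochastic matrices with rows

$$
T_a=\mathcal T(s,a),\qquad M_a=\mathcal T_Z(s,\phi(s,a)),\qquad D_z=\pi_\alpha(s,z),\qquad D^*_z=\pi_{\alpha^*}(s,z).
$$

The rows of $D^*$ outside $Z_s$ may be chosen arbitrarily, since $p$ vanishes there. In this notation $P_{\pi_*}(s)=uT$ and $P_\pi(s)=qDT$.

The vector $r=u-pD^*$ is obtained from $u$ by subtracting its mean on each fiber. Hence $r$ sums to zero on each fiber, and $\sum_ar_a^2\le\sum_au_a^2\le1$. The rows of $M$ agree within a fiber, so $rM=0$. Therefore

$$
uT-qDT=r(T-M)+p(D^*-D)T+(p-q)DT.\tag{2}
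$$

Taking norms with (1) and then applying Pinsker's inequality,

$$
\begin{aligned}
\tfrac12\|uT-qDT\|
&\le\sum_a|r_a|\,\tfrac12\|T_a-M_a\|+\sum_zp_z\,\tfrac12\|D^*_z-D_z\|+\tfrac12\|p-q\|\\
&\le\sum_a|r_a|\sqrt{\tfrac12e_{\rm T}(s,a)}+\sum_zp_z\sqrt{\tfrac12e_{\rm DE}(s,z)}+\sqrt{\tfrac12e_{\rm BC}(s)} .
\end{aligned}
$$

Cauchy–Schwarz on the two sums, with $\sum_ar_a^2\le1$ and $\sum_zp_z=1$, gives the claim. ∎

## B Proofs for the Performance Bounds

### B.1 Proof of Theorems 1 and 2

*Proof.* Let $\pi=\pi_\alpha\circ\pi_Z$. By definition, $d^\pi=(1-\gamma)\mu+\gamma d^\pi P_\pi$, and likewise for $\pi_*$. Subtracting,

$$
d^{\pi_*}-d^\pi=\gamma(d^{\pi_*}-d^\pi)P_\pi+\gamma d^{\pi_*}(P_{\pi_*}-P_\pi).
$$

By (1), the first term on the right has norm at most $\gamma\|d^{\pi_*}-d^\pi\|$. Moving this to the left and applying (1) to the second term,

$$
\mathrm{Diff}(\pi,\pi_*)\le\frac\gamma{1-\gamma}\,\mathbb E_{s\sim d^{\pi_*}}\Big[\tfrac12\|P_{\pi_*}(s)-P_\pi(s)\|\Big].\tag{3}
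$$

For any $f\ge0$ on $S$, Cauchy–Schwarz gives

$$
\mathbb E_{d^{\pi_*}}\big[\sqrt f\big]=\mathbb E_{d^{\rm off}}\Big[\frac{d^{\pi_*}}{d^{\rm off}}\sqrt f\Big]\le\sqrt{\kappa\,\mathbb E_{d^{\rm off}}[f]}
\qquad\text{and}\qquad
\mathbb E_{d^{\pi_*}}\big[\sqrt f\big]\le\sqrt{\mathbb E_{d^{\pi_*}}[f]} .
$$

Insert Lemma 3 into (3). Use the first inequality on the transition and decoding terms, and the second on the cloning term. Since $\mathbb E_{s\sim d^{\rm off}}\sum_ae_{\rm T}(s,a)=|A|\,J_{\rm T}$, the result is Theorem 2.

Theorem 1 follows because $\sqrt{|A|}\le|A|$, $\sqrt\kappa\le1+D_{\chi^2}(d^{\pi_*}\|d^{\rm off})^{1/2}$, and an average over $Z_s$ is at most the maximum. ∎

### B.2 Extension to Non-Uniform Offline Actions

Yang et al. (2022) remark that the offline actions may follow any law $b(a|s)\ge\eta>0$, at the cost of a factor $1/(|A|\eta)$. The same proof covers this case.

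Now $J_{\rm T}$ averages over $a\sim b(s)$, and $D^*_z$ is $b(s)$ conditioned on $A_{s,z}$. Write $b_a=b(a|s)$ and $v=pD^*$. The vector $r=u-v$ still sums to zero on each fiber, so (2) holds. The ratio $v_a/b_a$ is constant on each fiber, so $\sum_ar_av_a/b_a=0$ and

$$
\sum_a\frac{r_a^2}{b_a}=\sum_a\frac{u_a^2}{b_a}-\sum_a\frac{v_a^2}{b_a}\le\frac1\eta .
$$

Cauchy–Schwarz then gives $\sum_a|r_a|\sqrt{e_{\rm T}(s,a)}\le\sqrt{\eta^{-1}\sum_ab_a\,e_{\rm T}(s,a)}$. The other steps are unchanged, so Theorem 2 holds with $1/\eta$ in place of $|A|$.
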